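# On the number of strategies behind a cooperative game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Neumann and Morgenstern showed that every superadditive TU-game with $n$ players is the characteristic function of a strategic game, by giving each player $2^{n-1}$ strategies. We prove that four strategies per player suffice for every $n$. Three suffice if the superadditive game is constant-sum or strictly superadditive. As in the classical definition, coalitions may use correlated mixed strategies and payoffs are arbitrary real numbers. It follows that, among the properties that additive games have, superadditivity is the strongest one transmitted by the mixed maxmin procedure, even when nobody has more than four strategies. Randomization is essential. For the pure maxmin procedure, with an additive or totally balanced game at each profile, the number of strategies needed in the worst case lies between $\frac12\lfloor n/3\rfloor^{1/48}$ and $n$.

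## 1 Introduction

TU-games were introduced by von Neumann and Morgenstern (1944) as summaries of strategic games: the worth of a coalition is the expected payoff that its members can secure by coordinating their strategies. This characteristic function is always superadditive. Their inverse theorem (Sections 26 and 57 of the book) states that every superadditive game arises in this way, which justifies taking the superadditive games as the domain of cooperative theory. The passage from strategies to cooperation was later studied by Carpente et al. (2005), Kalai and Kalai (2013) and Kohlberg and Neyman (2021), among others.

Fiestras-Janeiro et al. (2020) extended this passage to *TU-games with strategies*, in which every strategy profile determines a TU-game, as in the biform games of Brandenburger and Stuart (2007). They characterized the maxmin procedure in pure strategies and asked which properties it transmits. Superadditivity is transmitted, whereas balancedness and convexity are not. In the situations that motivate their model, the players have very few options, such as going to court or applying for a subsidy. The inverse theorem says nothing about such situations, because its construction needs exponentially many strategies. One may therefore ask whether coalitional power obeys further laws when there are many players with few options each.

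An example shows the difficulty. Three parties each name one of the other two as a partner. Two parties that name each other share one unit, and if there is no such pair all three share it. The characteristic function is the simple majority game. The classical construction extends this idea by letting each of $n$ parties name an entire coalition, so that with 21 parties each has over a million strategies. The long lists ensure that overlapping coalitions never form at the same profile. With a bounded number of strategies, a single profile agrees with the plans of many overlapping coalitions, and there may not be enough to pay them all.

We show that correlation inside coalitions overcomes this difficulty. Every superadditive game is the von Neumann–Morgenstern characteristic function of a game with **four** strategies per player (Theorem 1). **Three** suffice for superadditive constant-sum games, which include the zero-sum games of the original theorem (Theorem 4). Three also suffice for strictly superadditive games, and hence for almost every superadditive game (Theorem 5). In contrast, no bound independent of $n$ exists when coalitions must use pure strategies (Theorem 3).

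To our knowledge, no bound independent of $n$ was known for the inverse theorem. In the claim games of Borm and Tijs (1992), each player still names a coalition. Boros et al. (2010) reduced the strategy sets needed to represent an effectivity function to a size linear in that of the function. Hart (1982) answered the analogous question for market games, where the number of commodities needed is $n-1$.

Our proofs borrow some tools from incentive theory. Obtaining budget-balanced transfers by linear duality is standard there (d'Aspremont and Gérard-Varet 1979; Rahman and Obara 2010). So are side bets on correlated signals (Crémer and McLean 1988) and large transfers attached to rare actions (Legros and Matthews 1993). The new ingredient is a family of coalitional strategies for which suitable transfers exist for all coalitions at once.

Section 2 presents the model and proves the main theorem. Section 3 deals with the inheritance of properties and with pure strategies. Section 4 treats two cases in which three strategies suffice, and Section 5 concludes.

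## 2 TU-games with few strategies

Let $N=\{1,\dots,n\}$, and write $[t]=\{1,\dots,t\}$ and $[0]=\emptyset$. A *TU-game* is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It is *superadditive* if $v(S\cup T)\ge v(S)+v(T)$ for all disjoint $S,T$.

A *TU-game with strategies* $(X,V)$ consists of a product $X=\prod_{i\in N}X_i$ of finite non-empty sets and a TU-game $V(x)$ for each $x\in X$. We write $X_S=\prod_{i\in S}X_i$. A strategic game $(X,u)$ is the particular case in which every $V(x)$ is additive:
$$V(x)(S)=u_S(x):=\sum_{i\in S}u_i(x).$$
For a probability distribution $\sigma\in\Delta(X_S)$ and $y\in X_{N\setminus S}$, the expressions $V(\sigma,y)$ and $u_S(\sigma,y)$ denote expectations.

**Definition 1.** The *pure* and *mixed maxmin procedures* are given by
$$\psi(X,V)(S)=\max_{x_S\in X_S}\ \min_{y\in X_{N\setminus S}}V(x_S,y)(S),$$
$$\psi^m(X,V)(S)=\max_{\sigma\in\Delta(X_S)}\ \min_{y\in X_{N\setminus S}}V(\sigma,y)(S).$$

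The first is the procedure of Fiestras-Janeiro et al. (2020). For a strategic game, the second is the von Neumann–Morgenstern characteristic function. If disjoint coalitions use their optimal distributions independently, each of them obtains at least its $\psi^m$-worth in expectation. Hence $\psi^m(X,V)$ is superadditive whenever every $V(x)$ is.

**Theorem 1.** *For every superadditive TU-game $v$ there is a strategic game $(X,u)$ with $|X_i|=4$ for all $i\in N$ such that $\psi^m(X,u)=v$.*

Replacing each $u_i$ by $\alpha u_i+\beta_i$, with $\alpha>0$, turns $\psi^m(X,u)(S)$ into $\alpha\psi^m(X,u)(S)+\sum_{i\in S}\beta_i$. We may therefore assume that $v$ is *normalized*, meaning that $v(\{i\})=0$ for all $i$ and $v(N)\le1$. Superadditivity then gives $0\le v(S)\le v(T)\le 1$ whenever $S\subseteq T$.

The main step uses only three strategies,
$$A=\{\text{call},\ \text{follow},\ \text{stay silent}\}.$$
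For a profile $z$ of any group of players, $K(z)$ denotes the set of those who call and $R(z)$ the set of those who are not silent.

**Definition 2.** Let $v$ be normalized and superadditive, and let $S\neq\emptyset$. We call $\ell=\min S$ the *leader* of $S$. The distribution $\sigma^S\in\Delta(A^S)$ is defined as follows.

- A subset $J$ of $S$ is drawn uniformly at random, and its members call.
- Every member of $S\setminus J$ other than $\ell$ follows if $\ell\in J$, and stays silent otherwise.
- If $\ell\notin J$ and $\max S\in J$, the leader follows with probability $v(S)$ and stays silent otherwise. If $\ell\notin J$ and $\max S\notin J$, the leader stays silent.

**Example 1.** For $S=\{1,2\}$, the distribution $\sigma^S$ is given below, with player 1 choosing the row.

| | call | follow | silent |
|---|---|---|---|
| **call** | $1/4$ | $1/4$ | $0$ |
| **follow** | $v(S)/4$ | $0$ | $0$ |
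| **silent** | $(1-v(S))/4$ | $0$ | $1/4$ |

Besides the uniformity of $J$, we use two properties of $\sigma^S$.

**(P1)** If $J=\emptyset$, all the members of $S$ are silent. If $\min S\in J$, none of them is.

**(P2)** Given $J$, a player $j\in S\setminus J$ follows with probability $\sum_{k\in J}\gamma^S_{jk}$, where, for distinct $j,k\in S$,
$$\gamma^S_{jk}=\begin{cases}1&\text{if }k=\min S,\\ v(S)&\text{if }j=\min S\text{ and }k=\max S,\\ 0&\text{otherwise.}\end{cases}$$

Property (P1) lets the payoffs respond to the marginal contribution of a coalition without identifying its members. Property (P2) lets the coalition signal its worth.

**Proposition 1.** *Let $v$ be normalized and superadditive. There is a map $u:A^N\to\mathbb R^N$ such that*
$$u_N(x)=v(N)\quad\text{for all }x\in A^N,\tag{1}$$
$$u_S(\sigma^S,y)\ge v(S)\quad\text{for all }S\ne\emptyset\text{ and all }y\in A^{N\setminus S}.\tag{2}$$

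*Proof.* Conditions (1) and (2) form a finite linear system in the unknowns $u_i(x)$. Suppose that it has no solution. By Farkas' lemma there are real numbers $\nu(x)$ and $\mu_S(y)\ge0$ such that
$$\nu(x)=\sum_{S\ni i}\sigma^S(x_S)\,\mu_S(x_{N\setminus S})\quad\text{for all }i\in N,\ x\in A^N,\tag{3}$$
$$\sum_{S\neq\emptyset}v(S)\,|\mu_S|>v(N)\,|\nu|.\tag{4}$$
Here $|\mu_S|=\sum_y\mu_S(y)$ and $|\nu|=\sum_x\nu(x)$. Notice that (3) implies $\nu\ge0$. We show that (3) is incompatible with (4).

For $K\subseteq N$ and $\varphi:A^N\to\mathbb R$, define
$$\langle\varphi\rangle(K)=2^n\sum_{x:\,K(x)=K}\nu(x)\varphi(x),\qquad \delta_S(K)=2^{n-|S|}\sum_{y:\,K(y)=K\setminus S}\mu_S(y).$$
The number $\delta_S(K)$ depends on $K$ only through $K\setminus S$, and its average over all $K\subseteq N$ is $|\mu_S|$.

Let $E^S_J$ denote expectation under $\sigma^S$, given that the set of callers in $S$ is $J$. Each $J$ has probability $2^{-|S|}$, so (3) yields, for every player $i$,
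$$\langle\varphi\rangle(K)=\sum_{S\ni i}2^{n-|S|}\sum_{y:\,K(y)=K\setminus S}\mu_S(y)\,E^S_{K\cap S}\,\varphi(\cdot,y).\tag{5}$$
If $i\in K$, the same pairs $(S,y)$ appear in (5) for $K$ and for $K\setminus\{i\}$. Therefore
$$\langle\varphi\rangle(K)-\langle\varphi\rangle(K\setminus\{i\})=\sum_{S\ni i}2^{n-|S|}\sum_{y:\,K(y)=K\setminus S}\mu_S(y)\Big(E^S_{K\cap S}-E^S_{(K\cap S)\setminus\{i\}}\Big)\varphi(\cdot,y).\tag{6}$$
We apply these identities to three choices of $\varphi$.

*Step 1.* Take $\varphi=1$. By (6), $\langle1\rangle(K)$ does not depend on $K$. Its average is $|\nu|$, so $\langle1\rangle(K)=|\nu|$ for all $K$.

*Step 2.* We claim that, for all $j\in N$ and $K\subseteq N$,
$$\sum_{S:\,\min S=j}v(S)\,\delta_S(K)=\sum_{S:\,\min S=j}v(S)\,|\mu_S|.\tag{7}$$
Fix $j$, let $\varphi$ be the indicator of the event that $j$ follows, and put $F=\langle\varphi\rangle$. For $k\ne j$ define
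$$B_k(K)=\sum_{S\supseteq\{j,k\}}\gamma^S_{jk}\,\delta_S(K).$$
Let $K\subseteq N\setminus\{j\}$. By (P2) and (5) with $i=j$,
$$F(K)=\sum_{k\in K}B_k(K).\tag{8}$$
Now use (6) with $i=k\in K$. A coalition $S$ that does not contain $j$ contributes nothing, since $\varphi(\cdot,y)$ is then constant. If $j\in S$, the difference of expectations is $\gamma^S_{jk}$ by (P2). Thus
$$F(K)-F(K\setminus\{k\})=B_k(K).\tag{9}$$
Equations (8) and (9) give $F(\emptyset)=0$ and
$$(|K|-1)\,F(K)=\sum_{k\in K}F(K\setminus\{k\}).$$
By induction on $|K|$, we obtain $F(K)=\sum_{k\in K}F(\{k\})$ for all $K\subseteq N\setminus\{j\}$. By (9), $B_k(K)=F(\{k\})$ whenever $k\in K$ and $j\notin K$.

Every coalition in the definition of $B_k$ contains $j$ and $k$, so $B_k(K)$ does not depend on whether $j$ or $k$ belongs to $K$. Hence $B_k$ is constant on all of $2^N$. By the definition of $\gamma^S_{jk}$, and since $v(\{j\})=0$, the left side of (7) equals $\sum_{k>j}B_k(K)$. It is therefore constant and equal to its average, which is the right side of (7).

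*Step 3.* Take $\varphi(x)=v(R(x))$ and put $W_j=\langle\varphi\rangle([j])$. Apply (6) with $K=[j]$ and $i=j$, and consider a coalition $S\ni j$.

If $\min S<j$, the leader calls under both conditional distributions. By (P1), both expectations equal $v(R(y)\cup S)$. If $\min S=j$, then $K\cap S=\{j\}$, and by (P1) the difference of expectations is
$$v(R(y)\cup S)-v(R(y))\ge v(S).$$
Together with (7), this gives
$$W_j-W_{j-1}\ge\sum_{S:\,\min S=j}v(S)\,\delta_S([j])=\sum_{S:\,\min S=j}v(S)\,|\mu_S|.$$
We have $W_0\ge0$ and, by Step 1, $W_n=v(N)|\nu|$. Adding over $j$ yields $v(N)|\nu|\ge\sum_Sv(S)|\mu_S|$, which contradicts (4). ∎

Proposition 1 lets every coalition secure its worth. The fourth strategy serves only to keep it from securing more.

*Proof of Theorem 1.* Let $v$ be normalized. For each non-empty $U\subseteq N$, apply Proposition 1 to the restriction of $v$ to $U$, with the order inherited from $N$, and call the resulting payoffs $u^U$. The distribution $\sigma^S$ is the same for all $U\supseteq S$.

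Let $X_i=A\cup\{\text{quit}\}$. At a profile $x$, let $U$ be the set of players who do not quit. Each $i\in U$ receives $u^U_i(x_U)$, and the others receive $0$.

If $S$ plays $\sigma^S$, the profile of the outsiders determines a set $U\supseteq S$, and (2) shows that $S$ obtains at least $v(S)$. If all the outsiders quit, every choice of $S$ leads to some $U\subseteq S$, and by (1) the coalition obtains $v(U)\le v(S)$. Hence $\psi^m(X,u)(S)=v(S)$. ∎

The system (1)–(2) has $n3^n$ unknowns and $4^n$ constraints. For rational $v$, linear programming therefore produces the game of Theorem 1 in time polynomial in the length of the table of $v$. The classical normal form has $2^{n(n-1)}$ profiles.

## 3 Inheritance of properties with few strategies

Let $\mathcal C$ be a class of TU-games on $N$. We say that $\psi^m$ *transmits $\mathcal C$ with $k$ strategies* if $\psi^m(X,V)\in\mathcal C$ whenever $|X_i|\le k$ for all $i$ and $V(x)\in\mathcal C$ for all $x$.

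The *core* of $v$ consists of the vectors $z\in\mathbb R^N$ with $\sum_{i\in S}z_i\ge v(S)$ for all $S$, with equality for $S=N$. A game is *balanced* if its core is non-empty, and *totally balanced* if all its subgames are balanced.

**Corollary 1.** *Let $\mathcal C$ contain all additive games.*

1. *If $\psi^m$ transmits $\mathcal C$ with four strategies, then $\mathcal C$ contains every superadditive game.*
2. *If every game in $\mathcal C$ is superadditive, then the games $\psi^m(X,V)$ with all $V(x)\in\mathcal C$ and all $|X_i|\le4$ are exactly the superadditive games.*

*Proof.* Both statements follow from Theorem 1 and the fact that $\psi^m$ transmits superadditivity. ∎

The second statement covers convex games and totally balanced games. Balanced games need not be superadditive, but their image can also be described exactly. A game $v$ is *cohesive* if $v(N)\ge\sum_{S\in P}v(S)$ for every partition $P$ of $N$.

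**Theorem 2.** *A TU-game $v$ equals $\psi^m(X,V)$ for some $(X,V)$ with every $V(x)$ balanced if and only if $v$ is cohesive. In that case three strategies per player suffice.*

*Proof.* Suppose that $v=\psi^m(X,V)$ with every $V(x)$ balanced, and let the blocks of a partition $P$ use their optimal distributions independently. Balanced games are cohesive, so
$$\sum_{S\in P}v(S)\le E\sum_{S\in P}V(x)(S)\le E\,V(x)(N)\le v(N).$$

Conversely, let $v$ be cohesive, and let $\bar v(S)$ be the maximum of $\sum_{T\in P}v(T)$ over the partitions $P$ of $S$. Then $\bar v$ is superadditive, $\bar v\ge v$ and $\bar v(N)=v(N)$. Apply Proposition 1 to a normalization of $\bar v$ and undo the normalization. We obtain a game $(A^N,u)$ such that $w=\psi^m(A^N,u)$ satisfies $w\ge v$ and $w(N)=v(N)$. Define
$$V(x)(S)=u_S(x)-\big(w(S)-v(S)\big).$$
Then $u(x)$ belongs to the core of $V(x)$, and $\psi^m(A^N,V)=w-(w-v)=v$. ∎

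The next result shows that Theorem 1 has no counterpart for the pure procedure, even if additive games are replaced by totally balanced ones. Its proof is in the Appendix.

**Theorem 3.**

1. *Every superadditive game with $n$ players equals $\psi(X,u)$ for a strategic game with $n$ strategies per player.*
2. *For every $n$ there is a superadditive game $v$ with $n$ players such that, if $\psi(X,V)=v$ and every $V(x)$ is totally balanced, then $\max_i|X_i|\ge\frac12\lfloor n/3\rfloor^{1/48}$.*

## 4 Two cases in which three strategies suffice

In this section we dispense with the option of quitting for two classes of games.

### 4.1 Constant-sum games

A TU-game is *constant-sum* if $v(S)+v(N\setminus S)=v(N)$ for all $S$.

**Theorem 4.** *For every superadditive constant-sum game $v$ there is a strategic game $(X,u)$ with three strategies per player such that $u_N(x)=v(N)$ for all $x$ and $\psi^m(X,u)=v$.*

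*Proof.* Let $v$ be normalized, take $u$ from Proposition 1, and put $w=\psi^m(A^N,u)$. Then $w\ge v$ and $w(N)=v(N)$. Since $w$ is superadditive,
$$w(S)\le w(N)-w(N\setminus S)\le v(N)-v(N\setminus S)=v(S).\qquad∎$$

**Example 2.** In a parliament with an odd number of seats, let $v(S)=1$ if the parties in $S$ hold a majority, and $v(S)=0$ otherwise. This game is superadditive and constant-sum. Three strategies per party therefore generate it, whatever the number of parties and the distribution of seats.

### 4.2 Strictly superadditive games

A game is *strictly superadditive* if $v(S\cup T)>v(S)+v(T)$ for all disjoint non-empty $S,T$. These games form the interior of the polyhedral cone of superadditive games. They are dense in that cone, and the remaining superadditive games have Lebesgue measure zero.

**Theorem 5.** *For every strictly superadditive game $v$ there is a strategic game $(X,u)$ with three strategies per player such that $\psi^m(X,u)=v$.*

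*Proof.* We first realize every game near $v$ approximately, and then remove the error by a fixed point argument.

After normalizing and rescaling, choose $\rho>0$ such that $v(N)+\rho\le1$ and $v(S\cup T)-v(S)-v(T)\ge3\rho$ for all disjoint non-empty $S,T$. Let $Q$ be the set of TU-games $w$ with $v(S)\le w(S)\le v(S)+\rho$ for all $S\ne\emptyset$. Every $w\in Q$ takes values in $[0,1]$ and satisfies
$$w(S\cup T)-w(S)-w(T)\ge\rho\tag{10}$$
for all disjoint non-empty $S,T$. In particular, $w$ is monotone.

*The game.* Put $\varepsilon=\rho/(2n+2)$. For $i=n,n-1,\dots,1$, define recursively
$$b_i=1+\sum_{j>i}a_j,\qquad a_i=b_i^2/\rho.$$
Fix $w\in Q$ and let $h(S)=w(S)+\sum_{i\in S}a_i$. For a profile $x\in A^N$ with set of callers $K$ and set of silent players $Z$, and for $t=0,\dots,n$, define
$$\Phi_t(x)=\begin{cases}\varepsilon^{-|K|}\,h(Z)&\text{if }Z\cap[t]=\emptyset\text{ and }K\setminus[t]=\emptyset,\\ -\varepsilon^{-|K|}\,a_j&\text{if }Z\cap[t]=\emptyset\text{ and }K\setminus[t]=\{j\},\\ 0&\text{otherwise.}\end{cases}$$
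Notice that $\Phi_n=0$. Define also
$$r_i(x)=\begin{cases}0&\text{if }i\text{ follows},\\ -a_i&\text{if }i\text{ is silent and }K=\emptyset,\\ 1&\text{if }i\text{ is silent and }K\ne\emptyset,\\ a_i/\varepsilon-n&\text{if }K=\{i\},\\ -n&\text{if }i\text{ calls and }|K|\ge2.\end{cases}$$
The payoff of player $i$ is $u^w_i=\Phi_{i-1}-\Phi_i+r_i$. We claim that, for all $S\neq\emptyset$,
$$w(S)-\rho\le\psi^m(A^N,u^w)(S)\le w(S).\tag{11}$$

*The upper bound.* If $i$ follows, then $\Phi_{i-1}(x)=\Phi_i(x)$, so $i$ receives $0$. The total payoff is $\Phi_0+\sum_ir_i$. It equals $w(Z)$ if $K=\emptyset$, and $|Z|-n|K|\le0$ otherwise. If all the players outside $S$ follow, then $Z\subseteq S$ and $S$ receives the total payoff, which is at most $w(S)$.

*The lower bound.* Let $\ell=\min S$ and $\lambda=h(S)/a_\ell$. Then
$$0\le\lambda-1\le b_\ell/a_\ell=\rho/b_\ell\le1.\tag{12}$$
The coalition plays as follows. With probability $1/(1+\varepsilon\lambda)$, all its members stay silent. Otherwise, $\ell$ calls and the other members follow. Fix a profile $y$ of the outsiders, and let $x^0$ and $x^1$ be the two resulting profiles, in this order. From now on, $K$ and $Z$ denote the callers and the silent players in $y$.

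For $i\in S\setminus\{\ell\}$, the difference $\Phi_{i-1}-\Phi_i$ vanishes at $x^1$ because $i$ follows, and at $x^0$ because $\ell$ is silent. Also $\Phi_\ell(x^0)=0$. Hence the expected payoff of $S$ is $(G+H)/(1+\varepsilon\lambda)$, where
$$G=\Phi_{\ell-1}(x^0)+\varepsilon\lambda\big(\Phi_{\ell-1}(x^1)-\Phi_\ell(x^1)\big),\qquad H=\sum_{i\in S}\big(r_i(x^0)+\varepsilon\lambda\, r_i(x^1)\big).$$

We check that $G\ge0$. If $Z\cap[\ell]\ne\emptyset$ or $|K\setminus[\ell]|\ge2$, all three terms of $G$ vanish. Otherwise there are two cases.

- If $K\setminus[\ell]=\{j\}$, then $G=\varepsilon^{-|K|}(\lambda-1)a_j\ge0$.
- If $K\setminus[\ell]=\emptyset$, then
$$\varepsilon^{|K|}G=h(Z\cup S)-\lambda a_\ell-\lambda h(Z)=w(Z\cup S)-w(S)-w(Z)-(\lambda-1)h(Z).$$
This is $0$ when $Z=\emptyset$. When $Z\neq\emptyset$, all its members exceed $\ell$, so $h(Z)\le b_\ell$, and the expression is non-negative by (10) and (12).

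Next, $H=w(S)-\varepsilon\lambda n$ if $K=\emptyset$, and $H=|S|-\varepsilon\lambda n\ge w(S)-\varepsilon\lambda n$ otherwise. Since $w(S)\le1$ and $\lambda\le2$, the expected payoff of $S$ is at least
$$\frac{w(S)-\varepsilon\lambda n}{1+\varepsilon\lambda}\ge w(S)-\varepsilon\lambda(n+1)\ge w(S)-\rho.$$
This proves (11).

*Removing the error.* The payoffs $u^w$ are affine in $w$, and $\psi^m$ is continuous in the payoffs. By (11), the continuous map
$$w\mapsto v+w-\psi^m(A^N,u^w)$$
sends the compact convex set $Q$ into itself. By Brouwer's theorem it has a fixed point $w$, and then $\psi^m(A^N,u^w)=v$. ∎

By density, if the class $\mathcal C$ is closed, the first statement of Corollary 1 holds with three strategies in place of four.

## 5 Concluding remarks

Limiting each player to four strategies places no restriction on the von Neumann–Morgenstern characteristic function. Every finite strategic game has the same characteristic function as a game of that size, and hence the same core, Shapley value, nucleolus and stable sets. For the pure maxmin procedure the number of strategies does matter, and in the worst case it grows at least as a power of the number of players.

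Two questions remain open. First, we have not determined the best constant. One strategy per player generates only additive games, but we do not know whether three, or even two, suffice for every superadditive game. Second, our constructions allow payoffs that are negative or much larger than $v(N)$. We do not know how many strategies are needed for a normalized game if all payoffs must lie in $[0,v(N)]$.

## References

Borm P, Tijs S (1992) Strategic claim games corresponding to an NTU-game. Games and Economic Behavior 4:58–71

Boros E, Elbassioni K, Gurvich V, Makino K (2010) On effectivity functions of game forms. Games and Economic Behavior 68:512–531

Brandenburger A, Stuart H (2007) Biform games. Management Science 53:537–549

Carpente L, Casas-Méndez B, García-Jurado I, van den Nouweland A (2005) Values for strategic games in which players cooperate. International Journal of Game Theory 33:397–419

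Crémer J, McLean RP (1988) Full extraction of the surplus in Bayesian and dominant strategy auctions. Econometrica 56:1247–1257

d'Aspremont C, Gérard-Varet LA (1979) Incentives and incomplete information. Journal of Public Economics 11:25–45

Fiestras-Janeiro MG, García-Jurado I, Meca A, Mosquera MA (2020) On benefits of cooperation under strategic power. Annals of Operations Research 288:285–306. arXiv:2402.05891

Gowers WT (2006) Quasirandomness, counting and regularity for 3-uniform hypergraphs. Combinatorics, Probability and Computing 15:143–184

Hart S (1982) The number of commodities required to represent a market game. Journal of Economic Theory 27:163–169

Kalai A, Kalai E (2013) Cooperation in strategic games revisited. Quarterly Journal of Economics 128:917–966

Kohlberg E, Neyman A (2021) Cooperative strategic games. Theoretical Economics 16:825–851

Legros P, Matthews SA (1993) Efficient and nearly-efficient partnerships. Review of Economic Studies 60:599–611

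Rahman D, Obara I (2010) Mediated partnerships. Econometrica 78:285–308

von Neumann J, Morgenstern O (1944) Theory of Games and Economic Behavior. Princeton University Press

## Appendix

*Proof of Theorem 3.*

**Part 1.** We use a simple variant of the classical construction. Each player names one player, possibly himself. The members of each cycle $T$ of the resulting map share $v(T)$ equally, and a player $i$ on no cycle receives $v(\{i\})$. A coalition $S$ secures $v(S)$ by forming a cycle. If all the outsiders name themselves, $S$ receives the sum of the worths of the blocks of a partition of $S$, which is at most $v(S)$.

**Part 2.** We use a standard counting argument for quasirandom hypergraphs (see Gowers 2006). Let $q=\lfloor n/3\rfloor$. The bound is trivial for $q<64$, so assume $q\ge64$ and put $\eta=2q^{-1/2}\le1/4$. Take disjoint sets of players $P_1,P_2,P_3$ of size $q$. Below, $E$ denotes the average over independent uniform choices of $a,a'\in P_1$, $b,b'\in P_2$ and $c,c'\in P_3$.

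There is a map $\theta:P_1\times P_2\times P_3\to\{0,1\}$ such that
$$\Big|E\big[(\theta(a,b,c)-\tfrac12)\,\alpha(b,c)\,\beta(a,c)\,\gamma(a,b)\big]\Big|\le\eta\tag{13}$$
for all functions $\alpha,\beta,\gamma$ with values in $[0,1]$. To see this, choose the values of $\theta$ by independent fair coin tosses. By multilinearity, it is enough to consider the $2^{3q^2}$ choices of $\{0,1\}$-valued $\alpha,\beta,\gamma$. For each of them, Hoeffding's inequality bounds the probability that (13) fails by $2e^{-2\eta^2q^3}=2e^{-8q^2}$. These bounds add up to less than $1$.

Call $\{a,b,c\}$ *good* if $\theta(a,b,c)=1$. Let $v(S)$ be the largest number of pairwise disjoint good triples contained in $S$. This game is superadditive.

Suppose that $\psi(X,V)=v$, that every $V(x)$ is totally balanced, and that $X_i\subseteq\{1,\dots,k\}$ for all $i$. Choose for each good triple a joint pure strategy that guarantees it the worth $1$. By (13), at least a quarter of the triples in $P_1\times P_2\times P_3$ are good. So some $(k_1,k_2,k_3)$ is the chosen strategy of a family of good triples of density $d\ge1/(4k^3)$ in $P_1\times P_2\times P_3$. Let $f$ be the indicator of this family, let $g=1-\theta$, and define
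$$\Lambda=E\big[f(a,b,c)f(a,b',c')f(a',b,c')f(a',b',c)\;g(a',b',c')g(a',b,c)g(a,b',c)g(a,b,c')\big].$$

Replace the four factors $g$ by $1/2$, one at a time. When the three variables absent from the factor being replaced are fixed, every other factor depends on at most two of the remaining variables. By (13), each replacement changes the average by at most $\eta$.

Since $0\le f\le1$, the product of the four factors $f$ is at least the product of $f$ over all eight choices from $(a,a')$, $(b,b')$ and $(c,c')$. By three applications of the Cauchy–Schwarz inequality, the average of the latter product is at least $d^8$. Therefore
$$\Lambda\ge d^8/16-4\eta.\tag{14}$$

We now show that $\Lambda=0$. Otherwise, for some $a,a',b,b',c,c'$, all eight factors in $\Lambda$ equal $1$. Since $fg=0$, we have $a\ne a'$, $b\ne b'$ and $c\ne c'$. Let $U$ be the set of these six players. The good triples in $U$ are exactly the four arguments of $f$. Any two of them intersect, so $v(U)=1$.

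Let $a,a'$ play $k_1$, let $b,b'$ play $k_2$, and let $c,c'$ play $k_3$. At every profile $x$ extending this choice, each of the four good triples $T$ satisfies $V(x)(T)\ge1$. Take $z$ in the core of the restriction of $V(x)$ to $U$. Each player of $U$ belongs to exactly two of the four triples, so
$$2\,V(x)(U)=2\sum_{i\in U}z_i=\sum_T\sum_{i\in T}z_i\ge4.$$
Hence $\psi(X,V)(U)\ge2>v(U)$, a contradiction.

Thus $\Lambda=0$, and (14) gives $(4k^3)^{-8}\le64\eta=128\,q^{-1/2}$. It follows that $k^{24}\ge2^{-23}q^{1/2}$, and so $k\ge\frac12q^{1/48}$. ∎
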